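# The Limits of Opponent Selection in Population Self-Play on Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-play method of Zhong, Zhou and Peng, $n$ pairs of agents are trained together, and each agent takes gradient steps against an opponent chosen from the current population. We ask how much a larger population or a better selection rule can gain. Consider a $d$-dimensional bilinear zero-sum game with payoff matrix of norm $L$, Gaussian initialization, and unprojected steps of size $\eta\le 1/(2L)$. We prove that every rule, even one that knows the game, needs at least

$$\frac{\log(1/\epsilon)}{(\log n)/d+(\eta L)^4/3}$$

iterations to reduce the population's root-mean-square error to $\epsilon$ times its initial spread. In $d$-dimensional Matching Pennies, keeping up with extragradient at the same step size therefore takes $e^{\Omega(\eta^2d)}$ agents.

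Both terms of the denominator are necessary, already in that game with initialization centered at the equilibrium. For fixed $\epsilon$ and $d^{\omega(1)}\le n\le e^{o(d)}$, a midpoint version of the adversarial rule takes $(1+o(1))\,d\log(1/\epsilon)/\log n$ iterations, which matches the first term with its constant. Another rule takes $O(\eta^{-4}\log(n/\epsilon))$ iterations, with probability $0.9$, for a suitable polynomial $n$.

**Keywords:** self-play, opponent selection, two-player zero-sum game, lower bound

## 1 Introduction

Many successful self-play systems train a population of agents and decide, as training proceeds, who plays against whom [2, 3]. These decisions matter. A single pair of gradient learners circles around the equilibrium of Matching Pennies, while a small population with well-chosen opponents can approach it.

Zhong, Zhou and Peng [1] derived a selection rule from perturbation methods for saddle points [4]: each agent trains against the current agent that is hardest for it. They report gains in per-agent sample efficiency, which grow with the population size. They suggest that this may be more efficient than extragradient [5], which spends samples on auxiliary points, and they propose larger populations as future work.

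Their analysis does not say what a larger population buys. It assumes that a strategy that holds up against the candidate opponents holds up against all opponents, and they remark that a large or diverse population should roughly meet this assumption. The resulting guarantee does not involve $n$.

In this paper, we determine the trade-off between population size, dimension and number of iterations in bilinear games. Gradient steps barely contract volume in the joint space of all agents, whoever plays whom. Almost all contraction must therefore come from the choices themselves. One choice among $n$ opponents carries at most $\log n$ nats, while locating an agent to relative accuracy $\epsilon$ takes $d\log(1/\epsilon)$ nats.

It is harder to show that this budget can be used in full. The agents serve as each other's codebook, and every update changes the codebook and makes its entries dependent. We show that a population making progress at the maximal rate must keep nearly maximal entropy, and that any such population is again a nearly optimal codebook.

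To summarize, we prove the following for unprojected gradient steps against current agents.

1. With random initialization and $\eta L\le1/2$, no rule contracts the population's error at a rate above $(\log n)/d+(\eta L)^4/3$ per iteration (Thm. 1).
2. If the equilibrium is random, producing even one good pair takes about $d\log(1/\epsilon)/\log n$ pair updates in total, under any prescribed common learning rates (Thm. 2).
3. The rate $(\log n)/d$ is attained when the singular values of the game are equal, and is attained up to a constant when the condition number is bounded. This needs centered Gaussian initialization, fixed accuracy, and $d^K\le n\le e^{d/K}$ for a large constant $K$ (Thm. 3).
4. The fourth-order term cannot be removed: a rule for Matching Pennies with a polynomial population exploits it (Thm. 4).

## 2 Related Work

Cheung and Piliouras [6] showed that multiplicative weights expands volume in zero-sum games, including graphical ones. There the interactions are fixed. Here they are directed and chosen adaptively, so convergence is possible and the question is its speed.

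Lower bounds for first-order methods in games [7, 8, 9] also apply to extragradient. They therefore cannot exceed $O(\log(1/\epsilon))$ on well-conditioned unconstrained games, where our bound can grow linearly with $d$. Lower bounds for the double oracle method [10] concern populations that grow by best responses. We know of no earlier bound on the trade-off between population size and iterations for concurrently trained gradient learners.

Counting choices against volume is the idea behind the data-rate theorems of control [11, 12] and the converse for quantized gradient descent of Lin, Kostina and Hassibi [13]. Thms. 1 and 2 use this idea. In those works the designer supplies the quantizer. Likewise, successive refinement with Gaussian codebooks [14] uses a fresh independent codebook at each stage. Thm. 3 has neither option.

Its proof uses the likelihood encoder [15] and the conditioning argument of correlation rounding [16]. It also needs an information-constrained form of Fathi's symmetrized Talagrand inequality [17]; related inequalities appear in [19, 20]. We prove that form by transporting coordinates in opposite orders, a discrete analogue of the time reversal of Courtade, Fathi and Mikulincer [18].

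Thm. 4 uses the two-step cancellation that Shugart and Altschuler [21] obtain from negative step sizes. We obtain it by exchanging opponents, and combine it with a random subset-sum argument in the style of [22, 23].

## 3 Method

We consider games

$$f(x,y)=f^*+(x-x^*)^\top A\,(y-y^*),\qquad x,y\in\mathbb R^d,$$

where $x$ minimizes, $y$ maximizes, and $A$ is invertible with singular values $L=\sigma_1\ge\dots\ge\sigma_d$. The equilibrium is $z^*=(x^*,y^*)$. A matrix game with $d+1$ actions per player and a unique, fully mixed equilibrium has this form in orthonormal coordinates on the simplex. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

The population $Z^k$ consists of $n\ge2$ pairs $z_i^k=(x_i^k,y_i^k)$. At iteration $k$, a *selection rule* picks opponents $v_i^k\in\{y_1^k,\dots,y_n^k\}$ and $u_i^k\in\{x_1^k,\dots,x_n^k\}$. All agents then update:

$$x_i^{k+1}=x_i^k-\eta_k\nabla_xf(x_i^k,v_i^k),\qquad y_i^{k+1}=y_i^k+\eta_k\nabla_yf(u_i^k,y_i^k).\tag{1}$$

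The rule may be centralized and randomized, and it may use the game and the whole history. Taking $l$ inner steps against a fixed opponent amounts to multiplying $\eta_k$ by $l$. The adversarial rule of [1] is

$$v_i^k=\arg\max_v f(x_i^k,v),\qquad u_i^k=\arg\min_u f(u,y_i^k).\tag{2}$$

Our main upper bound uses the following rule.

> **Algorithm 1: Look-ahead opponent selection.**
> **Input:** number of iterations $N$, learning rate $\eta<1/L$, initial population.
>
> 1. Set $P_x=(I-\eta^2AA^\top)^{-1/2}$ and $P_y=(I-\eta^2A^\top A)^{-1/2}$.
> 2. For $k=0,\dots,N-1$:
>    - For each $i$, pick $v_i^k$ in the population to minimize $|P_x^{k+1}(x_i^k-\eta\nabla_xf(x_i^k,v)-x^*)|$.
>    - For each $i$, pick $u_i^k$ in the population to minimize $|P_y^{k+1}(y_i^k+\eta\nabla_yf(u,y_i^k)-y^*)|$.
>    - Update all agents by Eq. 1 with $\eta_k=\eta$.
> 3. Return the $n$ pairs.

In general Alg. 1 uses knowledge of the game. When all singular values are equal, $P_x$ and $P_y$ are scalar, and expanding the squares gives

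$$v_i^k=\arg\max_v f\big(x_i^k-\tfrac\eta2\nabla_xf(x_i^k,v),\,v\big),\qquad u_i^k=\arg\min_u f\big(u,\,y_i^k+\tfrac\eta2\nabla_yf(u,y_i^k)\big).\tag{3}$$

This *midpoint rule* needs only payoffs and gradients. It is Eq. 2 with each opponent evaluated halfway through the step that it would induce.

## 4 Convergence Analysis

We state the lower bounds first and the matching constructions second. All proofs are in Appendix A.

**Assumption 1.** The numbers $\eta_k$ are fixed in advance and satisfy $\eta_kL\le1/2$. The rule may also choose each agent's learning rate at iteration $k$ from a fixed set of at most $q$ values in $[0,\eta_k]$.

Eq. 1 is the case $q=1$. Larger $q$ covers adaptive rates, such as those analyzed in [1], once they are capped and rounded.

**Assumption 2.** The $2n$ initial agents are independent Gaussians with covariance $s^2I$. We call the initialization *centered* if every pair has mean $z^*$.

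We measure the error by

$$W_k=\frac1{2nds^2}\sum_i|z_i^k-z^*|^2,\qquad \Sigma_k=\frac1{ns^2}\sum_i\mathbb E\,(z_i^k-z^*)(z_i^k-z^*)^\top,\qquad G_k=(\det\Sigma_k)^{1/(2d)}.$$

Thus $\mathbb EW_k$ and $G_k$ are the arithmetic and geometric means of the eigenvalues of $\Sigma_k$. Both start at $1$ under centered initialization.

**Theorem 1 (Lower bound for every rule).** *Let*

$$\Gamma=\frac{N\log(nq)}d+\frac13\sum_{k<N}(\eta_kL)^4 .$$

*Under A1 and A2, every selection rule satisfies*

$$\mathbb EW_N\ge G_N\ge e^{-2\Gamma},\qquad \Pr(W_N\le\epsilon^2)\le\big(e^{\Gamma+1/2}\epsilon\big)^{2nd}.$$

*Under A1 alone, if $Z^0$ has a density bounded by $p$, then $Z^N$ has a density bounded by $p\,e^{2nd\Gamma}$.*

Thm. 1 concerns the whole population, as a claim of per-agent efficiency does. The next bound applies when one good pair is enough, and it allows steps of any size.

**Theorem 2 (Lower bound for the best pair).** *Let $z^*$ be uniform in a ball of radius $s$ in $\mathbb R^{2d}$ and independent of $Z^0$. For any prescribed common rates $\eta_k\ge0$ in Eq. 1 and any selection rule,*

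$$\Pr\big(\exists\, i,j:\ |(x_i^N,y_j^N)-z^*|\le\epsilon s\big)\le n^{2nN+2}\epsilon^{2d}.$$

Our main upper bound shows that the first term of $\Gamma$ is exact. Write $d_A=\|A\|_F^2/\sigma_d^2$.

**Theorem 3 (The rate $\log n/d$ is attained).** *For all $\kappa,\tau\ge1$ and $\delta\in(0,1)$ there is $K$ with the following property. Suppose that $d\ge2$, $d^K\le n\le e^{d/K}$, $\sigma_1/\sigma_d\le\kappa$, and A2 holds with centered initialization. Then there is a learning rate with*

$$(1-\delta)\log n\le\tfrac12\eta^2\|A\|_F^2\le\log n$$

*for which Alg. 1 satisfies, for all $k\le\tau d/\log n$,*

$$G_k\le(1+\delta)\,n^{-2k/d},\qquad \mathbb EW_k\le(1+\delta)\,n^{-2k/d_A}.$$

At this learning rate, $\sum_{k}(\eta L)^4=O(\kappa^4\tau\log n/d)$ is negligible. So the bounds on $G_k$ in Thms. 1 and 3 match on every game of bounded condition number. The iteration counts for $\mathbb EW_k$ match within the factor $d_A/d\le\kappa^2$.

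The second term of $\Gamma$ also has the right order.

**Theorem 4 (The rate $\eta^4$ is attained).** *There is an absolute constant $C$ with the following property. Let $A=I$, let $\eta,\epsilon\in(0,1/2]$, let $n$ be a power of two, and set*

$$N=2\lceil36\eta^{-4}\log(n/\epsilon)\rceil+1.$$

*If $n\ge Cd^2N^2$ and A2 holds with centered initialization, then some selection rule with constant rate $\eta$ achieves $\Pr(W_N\le\epsilon^2)\ge0.9$.*

This rule solves a subset-sum problem to high precision. Its purpose is to show that Thm. 1 cannot be improved.

**Discussion.** The proof of Thm. 1 also allows additive gradient noise of finite variance that is independent of $Z^0$. It further covers multiplicative weights, with initialization and error measured in logits, so it holds for dynamics that stay in the simplex. For Euclidean projection it bounds the probability of succeeding without activating the projection (see Remark 1). It does not cover past checkpoints, momentum, or copying and averaging of agents.

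Thm. 3 is proved for Alg. 1 and for any fixed accuracy. We do not prove it for the uncorrected rule in Eq. 2, or for $\epsilon\to0$ with $n$ and $d$ fixed.

## 5 Example: Matching Pennies

Each player picks one of $d+1$ actions, and Player 2 receives $1$ if they match. Then $A=I$. We use centered initialization and $q=1$.

**Optimal number of iterations.** Fix $\epsilon\in(0,1)$, and let $d\to\infty$ with $\log d\ll\log n\ll d$. By Thm. 3, the midpoint rule with $\eta\sim\sqrt{2\log n/d}$ reaches $\mathbb EW_N\le\epsilon^2$ after

$$N=(1+o(1))\,\frac{d\log(1/\epsilon)}{\log n}$$

iterations. By Thm. 1, no rule with learning rates $o((\log n/d)^{1/4})$ is asymptotically faster. In this range, halving the training time requires squaring the population.

**Large steps.** Take $d$ large, $\epsilon=1/d$, a power of two $n\in[d^5,2d^5]$, and $(\log n/d)^{1/4}\le\eta\le1/2$. By Thms. 1 and 4, the best rule needs $\Theta(\eta^{-4}\log d)$ iterations to succeed with probability $0.9$.

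**Comparison with extragradient.** One extragradient iteration multiplies the squared error by $1-\eta^2+\eta^4$ in every dimension. By Thm. 1, a population can match this at the same $\eta\le1/2$ only if

$$\log n\ge\tfrac12\eta^2d\,\big(1-\tfrac53\eta^2\big).$$

Thm. 3 shows that the constant $1/2$ is sharp in its range.

For example, take $d=10^6$, $\epsilon=0.1$, and the rate $\eta=0.03$ used for matrix games in [1]. The entries below are computed from the formulas.

| Method | Iterations to reach $\mathbb EW_N\le\epsilon^2$ |
|---|---|
| Extragradient (two gradients per iteration) | $5{,}120$ |
| Any rule, $n=4$ | more than $1{,}300{,}000$ |
| Any rule, $n=1000$ | more than $320{,}000$ |

Matching the first row requires $n>e^{449}$.

## 6 Conclusion

In bilinear games with small gradient steps, choosing among $n$ current opponents is worth at most $\log n$ nats per agent and iteration. On well-conditioned games, and in the range of Thm. 3, this amount can be realized. Larger populations therefore give only logarithmic returns in this setting. It remains open whether the uncorrected adversarial rule attains the same rate, and what the exact constant for the mean-square error is when the singular values differ.

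## Appendix A: Proofs

We write $h$ for differential entropy and $C$ for absolute constants that may change from line to line.

### A.1 Proof of Theorem 1

We work in the generality mentioned in the Discussion. The vectors $x_i,y_j$ are parameters, and the strategies played are $\nabla\psi(x_i)$ and $\nabla\psi(y_j)$, where $\psi$ is $C^2$ and $0\preceq\nabla^2\psi\preceq I$. The gradients in Eq. 1 are evaluated at these strategies, and the error is measured from the parameters of the equilibrium. Plain gradient steps have $\psi=|\cdot|^2/2$. Multiplicative weights has $\psi$ equal to log-sum-exp on vectors of sum zero.

Condition on the noise and on the internal randomness of the rule. These are independent of $Z^0$.

**Lemma 5 (One iteration).** *Suppose $Z^k$ has a density bounded by $p$ and a finite second moment. Set*

$$\Gamma_k=\frac{\log(nq)}d+\frac{(\eta_kL)^4}3.$$

*Then $Z^{k+1}$ has a finite second moment and a density bounded by $pe^{2nd\Gamma_k}$, and*

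$$h(Z^{k+1})\ge h(Z^k)-2nd\Gamma_k .$$

*Proof.* Let $J$ record all choices of opponents and rates. It takes at most $(nq)^{2n}$ values, and $Z^{k+1}=F_J(Z^k)$. Put $r=\eta_kL\le1/2$.

Fix a value of $J$, and use the norm given by the largest Euclidean norm of an agent. The map $F_J-\mathrm{id}$ is $r$-Lipschitz, so $F_J$ is a bi-Lipschitz $C^1$ bijection. Its Jacobian is

$$\begin{pmatrix}I&-M_1\\M_2&I\end{pmatrix},\qquad M_1=(U\otimes A)H_y,\quad M_2=(V\otimes A^\top)H_x .$$

Here $U_{ij}$ is the rate of $x_i$ if it plays $y_j$ and is zero otherwise, and $V$ is defined likewise for the $y$-agents. The matrices $H_x,H_y$ are block diagonal, with the Hessians of $\psi$ as blocks.

The determinant equals $\det(I+M_1M_2)$. The $nd$ eigenvalues $\lambda$ of $M_1M_2$ satisfy $|\lambda|\le r^2\le1/4$. Their sum is

$$\operatorname{tr}(M_1M_2)=\sum_{i,j}U_{ij}V_{ji}\operatorname{tr}\big(AH_{y_j}A^\top H_{x_i}\big)\ge0 .$$

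Since $|\log(1+\lambda)-\lambda|\le\frac23|\lambda|^2$ for $|\lambda|\le1/4$, we get

$$\log|\det DF_J|\ge-\tfrac23nd\,r^4 .$$

For a Borel set $S$, we have $\Pr(Z^{k+1}\in S)\le\sum_J p\operatorname{vol}(F_J^{-1}S)$, which gives the density bound. The second moment is finite because there are finitely many maps and each is Lipschitz. Hence all entropies below are finite, and

$$h(Z^{k+1})\ge h(Z^{k+1}\mid J)\ge h(Z^k\mid J)-\tfrac23ndr^4\ge h(Z^k)-2n\log(nq)-\tfrac23ndr^4 .\qquad\square$$

*Proof (Theorem 1).* Iterating Lemma 5 gives the density bound.

Under A2 we may take $p=(2\pi s^2)^{-nd}$. The set $\{W_N\le\epsilon^2\}$ is a ball of volume

$$\frac{(2\pi nds^2\epsilon^2)^{nd}}{(nd)!}\le(2\pi es^2\epsilon^2)^{nd}.$$

This gives the probability bound.

Lemma 5 also gives $h(Z^N)\ge nd\log(2\pi es^2)-2nd\Gamma$, and removing the conditioning can only increase the entropy. In the other direction, subadditivity, the Gaussian maximum-entropy bound and concavity of $\log\det$ give

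$$h(Z^N)\le\sum_ih(z_i^N)\le nd\log(2\pi es^2G_N).$$

Hence $G_N\ge e^{-2\Gamma}$. Finally, $\mathbb EW_N\ge G_N$ by the AM–GM inequality. $\square$

*Remark 1.* For Eq. 2 with exact evaluation, projections can be ruled out in advance. Let

$$Q_k=\max_i|x_i^k-x^*|^2+\max_j|y_j^k-y^*|^2.$$

For all $i,j$ we have $f(x_i,v_i)\ge f(x_i,y_j)\ge f(u_j,y_j)$. Expanding the squares in Eq. 1 therefore gives $Q_{k+1}\le(1+\eta_k^2L^2)Q_k$.

Suppose the agents start independently and uniformly within distance $s$ of their equilibrium strategies. Suppose also that the feasible sets contain the concentric balls of radius $\sqrt2\,s\exp(\frac12\sum_{k<N}\eta_k^2L^2)$. Then no projection acts. Under A1, all agents end within distance $\epsilon s$ with probability at most $(e^\Gamma\epsilon)^{2nd}$.

### A.2 Proof of Theorem 2

Condition on $Z^0$ and fix one of the $n^{2nN}$ sequences of choices. The errors $z_i^k-z^*$ then evolve linearly. If all pairs have the same error, they continue to do so, and that error is multiplied by

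$$M=\prod_{k<N}\begin{pmatrix}I&-\eta_kA\\\eta_kA^\top&I\end{pmatrix},\qquad \det M=\prod_{k<N}\det(I+\eta_k^2AA^\top)\ge1.$$

By linearity, $(x_i^N,y_j^N)-z^*=c_{ij}-Mz^*$, where $c_{ij}$ does not depend on $z^*$. This vector has norm at most $\epsilon s$ with probability at most $\epsilon^{2d}$. A union bound over $i$, $j$ and the sequences completes the proof. $\square$

### A.3 Proof of Theorem 3

By translation, scaling and the singular value decomposition, assume $z^*=0$, $s=1$ and $A$ diagonal. Define

$$\rho_a=\eta\sigma_a,\quad r=\eta L,\quad R=\operatorname{diag}(\rho_a),\quad P=(I-R^2)^{-1/2},\quad B=P^2R,\quad \beta=\log\det P,$$

and let $c(x,y)=|P(x-Ry)|^2$. Our choice of $\eta$ will ensure $r\le1/2$.

Write $\mathrm{KL}(\cdot)$ for relative entropy with respect to the standard Gaussian, and $\mathrm{KL}(X\mid Y)$ for its average over the conditional laws of $X$ given $Y$. We use the identities

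$$\mathrm{KL}(X,Y)=\mathrm{KL}(Y)+\mathrm{KL}(X\mid Y),\qquad \mathrm{KL}(X\mid Y,Y')-\mathrm{KL}(X\mid Y)=I(X;Y'\mid Y)\ge0 .$$

We first couple a learner to a useful opponent (Lemma 6). We then find such an opponent inside a dependent population (Lemma 7). Finally, Lemma 5 lets us repeat the step.

For a law $\mu$ with a density on $\mathbb R^d$, let $T_\mu$ be its Knothe–Rosenblatt map from the standard Gaussian. Its coordinate $T_a(g_1,\dots,g_a)$ is the $\Phi(g_a)$-quantile of coordinate $a$ given the earlier coordinates. Let $S_\nu$ be the same construction for $\nu$ in the *reverse* order, so that $S_a$ depends on coordinates $a,\dots,d$ only.

If $X\sim\mu$, the conditional distribution functions of $\mu$ turn $X$ into a standard Gaussian $g$ with $T_\mu(g)=X$ almost surely. The same holds for $S_\nu$. We call $(g,g')$ an *$R$-pair* if it is jointly Gaussian with standard marginals and cross-covariance $R$.

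**Lemma 6 (Coupling).** *Let $\mu,\nu$ have finite $\mathrm{KL}$ and means $\bar\mu,\bar\nu$, and let $r\le1/2$. For an $R$-pair $(g,g')$,*

$$\mathbb E\,c\big(T_\mu(g),S_\nu(g')\big)\le\int|x|^2d\mu-2\langle\bar\mu,B\bar\nu\rangle+3r^2\big(\mathrm{KL}(\mu)+\mathrm{KL}(\nu)\big).$$

*Proof.* **One dimension.** Let nondecreasing maps $\phi_1,\phi_2$ send $N(0,1)$ to densities $p_1,p_2$ of finite $\mathrm{KL}$. Almost everywhere, $\phi_i'(t)=\Phi'(t)/p_i(\phi_i(t))$. Hence, under $N(0,1)$,

$$\mathbb E\log\phi_i'=\tfrac12(\mathbb E\phi_i^2-1)-\mathrm{KL}(p_i).$$

Let $\varphi_\theta$ be the standard bivariate normal density with correlation $\theta$. It is also the $\theta$-derivative of the bivariate normal distribution function. So Hoeffding's covariance identity gives, at correlation $\rho\ge0$,

$$\operatorname{Cov}\big(\phi_1(g),\phi_2(g')\big)=\int_0^\rho\!\!\iint\varphi_\theta(t,t')\,d\phi_1(t)\,d\phi_2(t')\,d\theta .$$

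Drop the singular parts of $d\phi_1$ and $d\phi_2$, and use $\phi_1'\phi_2'\ge1+\log\phi_1'+\log\phi_2'$. This yields

$$\operatorname{Cov}\big(\phi_1(g),\phi_2(g')\big)\ge\rho\Big(\tfrac12\mathbb E\phi_1^2+\tfrac12\mathbb E\phi_2^2-\mathrm{KL}(p_1)-\mathrm{KL}(p_2)\Big).\tag{4}$$

**All dimensions.** Let $\alpha_a,\alpha_a'\ge0$ be the terms of the chain rules for $\mathrm{KL}(\mu)$ in forward order and for $\mathrm{KL}(\nu)$ in reverse order.

Fix $a$ and condition on $g_{<a}$ and $g'_{>a}$. These two vectors and the pair $(g_a,g'_a)$ are mutually independent. The conditional means of $T_a$ and $S_a$ are therefore independent. Applying Eq. 4 conditionally and averaging gives

$$\mathbb ET_aS_a\ge\bar\mu_a\bar\nu_a+\rho_a\big(\tfrac12\mathbb ET_a^2+\tfrac12\mathbb ES_a^2-\alpha_a-\alpha_a'\big).$$

Consequently,

$$\frac{\mathbb E(T_a-\rho_aS_a)^2}{1-\rho_a^2}\le\mathbb ET_a^2-\frac{2\rho_a\bar\mu_a\bar\nu_a}{1-\rho_a^2}+\frac{2\rho_a^2}{1-\rho_a^2}(\alpha_a+\alpha_a').$$

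Sum over $a$ and use $2/(1-r^2)\le3$. $\square$

**Lemma 7 (A population of high entropy is a good codebook).** *Let $r\le1/2$, $\gamma\in(0,1/4]$ and $\log n=(1+3\gamma)\beta$. Let $\xi=(\xi_i)_{i\le n}$ and $\zeta=(\zeta_j)_{j\le n}$ be families of random vectors in $\mathbb R^d$ whose joint law is invariant under permuting either family. Suppose that*

$$\mathrm{KL}(\xi,\zeta)=ndD\ \text{ with }D\le1,\qquad \mathbb E\big(|\xi_1|^2+|\zeta_1|^2\big)^2\le M^2 .$$

*Then*

$$\mathbb E\min_jc(\xi_1,\zeta_j)\le\mathbb E|\xi_1|^2-2\mathbb E\langle\xi_1,B\zeta_1\rangle+6r^2dD+CMd^{1/4}e^{-\gamma^2\beta/8}.$$

*Proof.* **Splitting into blocks.** Put $m=\lceil e^{(1+2\gamma)\beta}\rceil\le n$ and $b=\lfloor n/m\rfloor$. Then $bm\ge n/2$ and $b\ge e^{\gamma\beta}/4$. Split the first $bm$ indices into consecutive blocks $\mathcal B_1,\dots,\mathcal B_b$ of size $m$. Let $F_t$ consist of the $\zeta_j$ that precede block $t$. Define

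$$\iota_t=I(\xi_1;\zeta_{\mathcal B_t}\mid F_t),\qquad \Delta_t=\mathrm{KL}(\xi_1\mid F_t)+\frac1m\sum_{j\in\mathcal B_t}\mathrm{KL}(\zeta_j\mid\zeta_{<j}).$$

Symmetry and the chain rule give

$$\mathrm{KL}(\xi_1\mid F_t)\le\mathrm{KL}(\xi_1\mid\zeta)\le\mathrm{KL}(\xi\mid\zeta)/n\le d.$$

Also $\sum_t\iota_t\le I(\xi_1;\zeta)\le\mathrm{KL}(\xi_1\mid\zeta)$. Therefore

$$\frac1b\sum_t\iota_t\le4de^{-\gamma\beta},\qquad \frac1b\sum_t\Delta_t\le\frac{\mathrm{KL}(\xi\mid\zeta)}n+\frac{\mathrm{KL}(\zeta)}{bm}\le2dD.\tag{5}$$

**Decoupling the learner.** Fix $t$, and let $\mathbb P$ be the law of $(F_t,\xi_1,\zeta_{\mathcal B_t})$. Let $\mathbb Q$ keep the laws of $(F_t,\xi_1)$ and $(F_t,\zeta_{\mathcal B_t})$, but make $\xi_1$ and the block independent given $F_t$. Pinsker's inequality gives $\|\mathbb P-\mathbb Q\|_1\le\sqrt{2\iota_t}$. Set

$$c_{\min}=\min_{j\in\mathcal B_t}c(\xi_1,\zeta_j),\qquad \Psi=c_{\min}+\frac2m\sum_{j\in\mathcal B_t}\langle\xi_1,B\zeta_j\rangle .$$

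Both have $L^2$ norm at most $CM$ under either law. By Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}\Psi\le\mathbb E_{\mathbb Q}\Psi+CM\iota_t^{1/4}.\tag{6}$$

**Gaussian coordinates.** Let $\mu$ be the law of $\xi_1$ given $F_t$, and let $\nu_j$ be the law of $\zeta_j$ given $\zeta_{<j}$. Write $\xi_1=T_\mu(g)$, and $\zeta_j=S_{\nu_j}(g^{(j)})$ for $j\in\mathcal B_t$.

Under $\mathbb Q$, given $\zeta_{<j}$, the vectors $g$ and $g^{(j)}$ are independent standard Gaussians. The earlier $g^{(i)}$ are functions of $\zeta_{<j}$. So $g$ and all the $g^{(j)}$ are mutually independent.

Let $\ell(g,g')$ be the density of an $R$-pair with respect to an independent pair. For an $R$-pair, put

$$U_a=\frac{g_a+g_a'}{\sqrt{2+2\rho_a}},\qquad V_a=\frac{g_a-g_a'}{\sqrt{2-2\rho_a}}.$$

These are independent standard normals, and $\log\ell=\beta+\frac12\sum_a\rho_a(U_a^2-V_a^2)$. For $\theta\in[0,1]$ it follows that

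$$\mathbb Ee^{\theta(\log\ell-\beta)}=\prod_a(1-\theta^2\rho_a^2)^{-1/2}\le e^{\theta^2\beta}.$$

Taking $\theta=\gamma/2$ shows that an $R$-pair has $\log\ell>(1+\gamma)\beta$ with probability at most $e^{-\gamma^2\beta/4}$.

**Weighting the opponents.** Define

$$w_j=\tfrac1m\,\ell(g,g^{(j)})\,\mathbf 1\{\log\ell(g,g^{(j)})\le(1+\gamma)\beta\},\qquad w=\sum_{j\in\mathcal B_t}w_j .$$

Under $\mathbb Q$, the $w_j$ are i.i.d. given $g$. The conditional mean of $w$ is $1-p(g)$, where $0\le p\le1$ and $\mathbb Ep(g)\le e^{-\gamma^2\beta/4}$. Its conditional variance is at most $e^{(1+\gamma)\beta}/m\le e^{-\gamma\beta}$. Hence

$$\mathbb E_{\mathbb Q}(1-w)^2\le2e^{-\gamma^2\beta/4}.$$

Write $c_{\min}=wc_{\min}+(1-w)c_{\min}$. Since $c\ge0$,

$$c_{\min}\le\frac1m\sum_{j\in\mathcal B_t}\ell(g,g^{(j)})\,c(\xi_1,\zeta_j)+|1-w|\,c_{\min}.$$

The last term has $\mathbb Q$-expectation at most $CMe^{-\gamma^2\beta/8}$.

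In the $j$-th summand, condition on $\zeta_{<j}$. This fixes $\mu$ and $\nu_j$, and the factor $\ell$ turns $(g,g^{(j)})$ into an $R$-pair. So Lemma 6 applies. Moreover, $\mathbb E\langle\bar\mu,B\bar\nu_j\rangle=\mathbb E_{\mathbb Q}\langle\xi_1,B\zeta_j\rangle$ by conditional independence. We obtain

$$\mathbb E_{\mathbb Q}\Psi\le\mathbb E|\xi_1|^2+3r^2\Delta_t+CMe^{-\gamma^2\beta/8}.\tag{7}$$

**Averaging over blocks.** By symmetry,

$$\mathbb E_{\mathbb P}\Psi\ge\mathbb E\min_{j\le n}c(\xi_1,\zeta_j)+2\mathbb E\langle\xi_1,B\zeta_1\rangle.$$

Combine this with Eqs. 6 and 7 and average over $t$. Eq. 5 and concavity of $\iota\mapsto\iota^{1/4}$ give the claim. $\square$

*Proof (Theorem 3).* **Parameters.** Put $\tau'=2\kappa^2\tau$. Choose $\gamma\le\delta/4$ so small that

$$2\gamma e^{6\tau'}\le1,\qquad \big(1+13\gamma\tau'e^{6\tau'}\big)e^{8\gamma\tau}\le1+\delta .$$

As $\eta$ runs through $[0,1/L)$, $\beta$ increases continuously from $0$ to $\infty$. Choose $\eta$ so that $(1+3\gamma)\beta=\log n$. We have

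$$\tfrac12\eta^2\|A\|_F^2\le\beta\le\frac{\eta^2\|A\|_F^2}{2(1-r^2)}.$$

The left inequality gives $r^2\le2\kappa^2\log n/d$. Thus $r^2k\le\tau'$ throughout the horizon, and $r^2\le\gamma$ once $K\ge2\kappa^2/\gamma$. The right inequality then gives

$$\beta\le dr^2,\qquad \tfrac12\eta^2\|A\|_F^2\ge(1-4\gamma)\log n .$$

Also $\beta\ge\frac K2\log d\ge1$ for large $K$, so $r^2\ge1/d$.

**Rescaled dynamics.** Let $\xi_i^k=P^kx_i^k$ and $\zeta_i^k=P^ky_i^k$. Under Alg. 1,

$$|\xi_i^{k+1}|^2=\min_jc(\xi_i^k,\zeta_j^k),\qquad |\zeta_i^{k+1}|^2=\min_jc(\zeta_i^k,-\xi_j^k).$$

By Lemma 5 the population has a density, so ties have probability zero. The permutation invariance required by Lemma 7 is therefore preserved. Comparing with the choice $j=i$ gives

$$|\xi_i^{k+1}|^2+|\zeta_i^{k+1}|^2\le\frac{1+r^2}{1-r^2}\big(|\xi_i^k|^2+|\zeta_i^k|^2\big).$$

So the moment condition of Lemma 7 holds throughout the horizon with $M=3de^{3\tau'}$. Define

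$$E_k=\frac{\mathbb E(|\xi_1^k|^2+|\zeta_1^k|^2)}{2d},\qquad D_k=\frac{\mathrm{KL}(\xi^k,\zeta^k)}{nd}=E_k+\log2\pi-\frac{h(\xi^k,\zeta^k)}{nd}.$$

Initially $E_0=1$ and $D_0=0$.

**Relation between $E_k$ and $E_{k+1}$.** Suppose $D_k\le1$. Apply Lemma 7 to $(\xi^k,\zeta^k)$ and to $(\zeta^k,-\xi^k)$, and add the results. The two cross terms cancel, which is where the zero-sum structure enters.

After division by $2d$, the remainder is at most $Ce^{3\tau'}d^{1/4-\gamma^2K/16}$. Since $d\ge2$, this is at most $\gamma/d\le\gamma r^2$ when $K$ is large in terms of $\gamma$ and $\tau'$. Hence

$$E_{k+1}-E_k\le6r^2D_k+\gamma r^2.\tag{8}$$

**Relation between $D_k$ and $D_{k+1}$.** Rescaling adds $2n\beta$ to the entropy at each iteration. By Lemma 5,

$$h(\xi^{k+1},\zeta^{k+1})-h(\xi^k,\zeta^k)\ge-2n(\log n-\beta)-\tfrac23ndr^4\ge-7\gamma\,nd\,r^2 .$$

Together with Eq. 8, this gives

$$D_{k+1}\le(1+6r^2)D_k+8\gamma r^2.$$

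By induction,

$$D_k\le\tfrac43\gamma\big((1+6r^2)^k-1\big)\le2\gamma e^{6\tau'}\le1$$

throughout the horizon. Summing Eq. 8 yields $E_k\le1+13\gamma\tau'e^{6\tau'}$.

**Undoing the rescaling.** By the AM–GM inequality in the rescaled coordinates,

$$G_k\le e^{-2k\beta/d}E_k\le n^{-2k/d}e^{6\gamma\tau}E_k .$$

Similarly,

$$\mathbb EW_k\le(1-\eta^2\sigma_d^2)^kE_k\le e^{-k\eta^2\|A\|_F^2/d_A}E_k\le n^{-2k/d_A}e^{8\gamma\tau}E_k .$$

The choice of $\gamma$ completes the proof. $\square$

### A.4 Proof of Theorem 4

Assume $z^*=0$ and $s=1$. Write $N=2m+1$ and $\epsilon_0=\epsilon e^{-m}\ge e^{-2m}$. The first iteration makes the population mean tiny. The remaining iterations follow a fixed schedule that contracts all differences between agents.

**Cancelling the mean.** Let $b=n/2$. For each $j\le b$, both $x_{2j-1}$ and $x_{2j}$ play $y_{2j}$ if $\omega_j=1$, and both play $y_{2j-1}$ if $\omega_j=-1$. Then

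$$\frac1{\sqrt n}\sum_ix_i^1=\eta\,(w-Y_\omega),$$

where

$$w=\frac1{\sqrt n}\sum_i\Big(\frac{x_i^0}\eta-y_i^0\Big),\qquad Y_\omega=\frac1{\sqrt n}\sum_{j\le b}\omega_j(y_{2j}^0-y_{2j-1}^0).$$

The family $(Y_\omega)$ is independent of $w$. Each $Y_\omega$ is standard Gaussian, and $Y_\omega,Y_{\omega'}$ have correlation $\rho=\langle\omega,\omega'\rangle/b$.

By Markov's inequality, $|w|^2\le200d/\eta^2$ with probability at least $0.99$. Fix such a $w$. Let $\mathcal S$ be the ball of radius $\epsilon_0$ around $w$, and let $p$ be its Gaussian measure. Points of $\mathcal S$ have squared norm at most $H=Cdm$. An inscribed cube shows that $p\ge e^{-Cd(m+\log d)}$.

If $\omega'\ne\pm\omega$, then $|\rho|\le1-2/b$. On $\mathcal S\times\mathcal S$, the density of $(Y_\omega,Y_{\omega'})$ relative to an independent pair is

$$(1-\rho^2)^{-d/2}\exp\frac{2\rho\langle u,v\rangle-\rho^2(|u|^2+|v|^2)}{2(1-\rho^2)}\le e^{|\rho|\Lambda},\qquad \Lambda=H+d\log b\le Cdm.$$

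Here we used $2|\langle u,v\rangle|\le|u|^2+|v|^2$ and $-\log(1-|\rho|)\le2|\rho|\log b$.

For uniform $\omega,\omega'$ we have $\mathbb E\rho^2=1/b$ and $\mathbb Ee^{2\Lambda|\rho|}\le2e^{2\Lambda^2/b}$. Apply Chebyshev's inequality to the number of $\omega$ with $Y_\omega\in\mathcal S$. The probability that there is none is at most

$$\mathbb Ee^{|\rho|\Lambda}-1+\frac{2^{1-b}}p\le\frac{\Lambda}{\sqrt b}\sqrt{2e^{2\Lambda^2/b}}+\frac{2^{1-b}}p\le0.01,$$

provided that $n\ge Cd^2N^2$ with $C$ large. The rule picks such an $\omega$ when one exists, and treats the $y$-agents in the same way.

Each agent serves as an opponent at most twice, so $W_1\le3W_0$. Also $\Pr(W_0>100)\le0.01$. Hence, with probability at least $0.95$,

$$\Big|\frac1{\sqrt n}\sum_iz_i^1\Big|^2\le\frac{\epsilon_0^2}2,\qquad W_1\le300.\tag{9}$$

**Contracting the differences.** Index the pairs by the group $\mathbb F_2^{\log_2n}$. A *round with shift $a$* consists of two iterations:

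- First, $x_i$ plays $y_i$, and $y_i$ plays $x_{i+a}$.
- Second, $x_i$ plays $y_{i+a}$, and $y_i$ plays $x_i$.

For a character $\chi$, the round multiplies the Fourier coefficient $n^{-1/2}\sum_i\chi(i)z_i$ by

$$\begin{pmatrix}1&-\eta\chi(a)\\\eta&1\end{pmatrix}\begin{pmatrix}1&-\eta\\\eta\chi(a)&1\end{pmatrix}.$$

If $\chi(a)=1$, this is $1+\eta^2$ times a rotation. If $\chi(a)=-1$, it is $1-\eta^2$ times the identity.

By Hoeffding's inequality and a union bound, there are shifts $a_1,\dots,a_m$ such that

$$S_\chi:=\sum_t\chi(a_t)\le\sqrt{2m\log n}$$

for all $n-1$ nontrivial characters. Run these $m$ rounds. The norm of each nontrivial coefficient is multiplied by

$$(1-\eta^4)^{m/2}e^{S_\chi\operatorname{artanh}(\eta^2)}\le\exp\Big(-\tfrac12\eta^4m+\tfrac32\eta^2\sqrt{m\log n}\Big)\le e^{-\eta^4m/4}\le(\epsilon/n)^9 .$$

The norm of the trivial coefficient is multiplied by $(1+\eta^2)^m\le e^m$. On the event in Eq. 9, Parseval's identity gives

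$$W_N\le300(\epsilon/n)^{18}+\epsilon^2/2\le\epsilon^2 .\qquad\square$$
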